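# Sharp Thresholds for Likelihood Estimation of High-Dimensional Graphical Models under Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when penalized maximum likelihood selects the graph of a totally positive (MTP₂) Gaussian distribution without false edges and along a nested path. Wang and Uhler proved both properties for a modified graphical lasso, assuming that the regression coefficients of each variable on the others sum to less than $\sqrt2-1$. We show that the exact threshold is $1/2$, for their estimator and for the ordinary graphical lasso. No degree bound or incoherence condition is needed, and above $1/2$ there are models on which every tuning parameter fails. We then remove diagonal dominance: on sparse graphs, a new convex penalty works whenever the *spectral radius* of the partial correlation matrix is below $1/2$, and no smooth penalty can pass this value. For arbitrary signs we show that $\sqrt2-1$ is exact, so total positivity gives a strict gain.

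## 1 Introduction

The graphical lasso [21] is the standard likelihood method for estimating a sparse precision matrix $K^*$ from $n$ observations of $p$ variables. For a sample correlation matrix $S$ it solves

$$\underset{K\succ0}{\text{maximize}}\ \ \log\det K-\operatorname{tr}(KS)-\lambda\sum_{i\ne j}|K_{ij}|. \tag{1}$$

Ravikumar et al. [15] proved that it is *sparsistent*, meaning that it is entrywise accurate and selects no false edge. They require an incoherence condition and $n\gtrsim d^2\log p$, where $d$ is the maximum degree. Some condition of this kind is necessary [13]. Moreover, the selected graphs need not be nested as $\lambda$ grows.

Wang and Uhler [19] added a reward for the diagonal to (1). For the resulting estimator they proved sparsistency and nestedness with no dependence on $d$, provided that $K^*$ is diagonally dominant by a factor larger than $1+\sqrt2$. They showed that the factor $1$ does not suffice for nestedness and asked whether their assumption can be relaxed. Their bound is the same with and without total positivity.

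Later work on the MTP₂ likelihood controls the symmetrized Stein loss [17], or the Frobenius error when $n$ exceeds the total number of edges [20]. Other procedures recover the graph under different and often weaker conditions. These include nodewise regression [14, 8], thresholding [3], nonconvex penalties with a minimum edge strength [11], and conditional independence tests [18]. Our subject is the graph selected by the penalized likelihood itself, for which [15, 19] and the comparison with thresholding in [5] are the closest results we know. We prove the following.

- Under MTP₂, dominance by a factor of $2$ suffices for sparsistency and nestedness. This covers models that violate incoherence. Neither the diagonal reward nor the sign constraint is needed.
- The factor $2$ is optimal, and so is the dependence of our condition on the ratio of noise to penalty.
- A convex penalty that counts weighted walks replaces diagonal dominance by a spectral condition. The spectral threshold is optimal among smooth penalties.
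- Without MTP₂, the condition of [19] is optimal, and it also suffices for (1).

## 2 Problem setup and notation

Let $\Sigma^*$ be the true correlation matrix, $K^*=(\Sigma^*)^{-1}$ and $M^*=\max_iK^*_{ii}$. The *graph* of a matrix is its off-diagonal support, and $E^*$ is the graph of $K^*$. Inequalities between matrices are entrywise, and $\|\cdot\|_\infty$ is the largest absolute entry. An *M-matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. A Gaussian distribution is MTP₂ exactly when $K^*$ is an M-matrix [7].

For $K\succ0$, let $R(K)$ be the matrix of regression coefficients: $R(K)_{ij}=-K_{ij}/K_{ii}$ for $i\neq j$, and $R(K)_{ii}=0$.

**Definition 2.1.** Let $r(K)=\max_i\sum_j|R(K)_{ij}|$, and let $\rho(K)$ be the spectral radius of $R(K)$. We call $K$ *$\gamma$-strictly diagonally dominant* ($\gamma$-SDD) if $r(K)<1/\gamma$.

The matrix $R(K)$ is similar to the matrix of partial correlations with zero diagonal. We always have $\rho(K)\le r(K)$, and the ratio $r/\rho$ can be of order $\sqrt p$.

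Fix $\theta\in[0,1]$ throughout. For $0\le\lambda<1$ define

$$\tilde K^\lambda=\underset{K\succ0}{\operatorname{argmax}}\ \ \log\det K-\operatorname{tr}(KS)-\lambda\sum_{i\ne j}|K_{ij}|+\theta\lambda\sum_iK_{ii}. \tag{2}$$

Let $\hat K^\lambda$ maximize the same function over M-matrices, and let $\hat E^\lambda$ be its graph. For $\theta=0$ these are the graphical lasso and its sign-constrained version [16]. For $\theta=1$ they are the two estimators of [19].

For Gaussian variables of unit variance, each sample covariance deviates from its mean by more than $t\le1$ with probability at most $4e^{-cnt^2}$ [15, Lemma 1]. By a union bound and normalization, for each $\tau>0$ there is a constant $C_\tau$ such that

$$\|S-\Sigma^*\|_\infty\le\delta_{n,p}:=C_\tau\sqrt{\frac{\log p}{n}}\qquad\text{with probability at least }1-p^{-\tau}. \tag{3}$$

## 3 Consistency guarantees

This section gives the main consistency theorem and then shows that its hypothesis is best possible. All proofs are in the appendix.

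### 3.1 Statistical consistency of $\hat K^\lambda$

**Theorem 3.1.** *(consistency guarantee) Let $0<\alpha<1$, and consider a Gaussian MTP₂ distribution for which $K^*$ is $2\frac{1+\alpha}{1-\alpha}$-SDD. With probability at least $1-p^{-\tau}$, the following hold for all $\lambda\in[\delta_{n,p}/\alpha,\,1)$.*

*(a) Both estimators exist, and $\tilde K^\lambda=\hat K^\lambda$.*

*(b) $0\le R(\hat K^\lambda)\le R(K^*)$. In particular, $\hat E^\lambda\subseteq E^*$.*

*(c) If $\lambda\le1/(5M^*)$, then*
$$\|\hat K^\lambda-K^*\|_\infty\le5M^{*2}\lambda,$$
*so $\hat E^\lambda$ contains every edge with $|K^*_{ij}|>5M^{*2}\lambda$.*

To compare with [19, Theorem 3.1], put $r=r(K^*)$. That theorem assumes dominance of either $K^*$ or $K^*\otimes K^*$. Since $r(K^*\otimes K^*)=2r+r^2$, both alternatives amount to

$$2r+r^2<\frac{1-\alpha}{1+\alpha}. \tag{4}$$

Our hypothesis is $2r<\frac{1-\alpha}{1+\alpha}$. The error bound proved in [19] is $8M^{*2}\lambda$, for $\theta=1$ and $\lambda\le1/(8M^*)$.

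**Remark 3.2.** Let $H=\Sigma^*\otimes\Sigma^*$ and let $T$ be the support of $K^*$. The incoherence condition of [15] requires $\max_{e\notin T}\|H_{eT}H_{TT}^{-1}\|_1<1$. It holds whenever $r<\sqrt2-1$, so (4) implies it. For every $r_0\in(\sqrt2-1,1/2)$, however, it fails for some $4\times4$ M-matrix with $r<r_0$. Theorem 3.1 therefore reaches models covered by neither [15] nor [19].

As in [19], the proof interpolates between the population problem and the sample problem. The new step shows that the fitted covariance never exceeds the true one, which gives the term $r^2$ in (4) a favorable sign. It applies a minimum principle to one side of a matrix product at a time. This idea is adapted from the one-sided Laplacian bound for the biharmonic obstacle problem [6, 2].

### 3.2 Optimality of the SDD assumption

**Theorem 3.3.** *(a) Let $0\le\alpha<1$ and $0<\gamma<2\frac{1+\alpha}{1-\alpha}$. There is a $\gamma$-SDD M-matrix $K^*$ with the following property. For every sufficiently small $\lambda>0$, some correlation matrix $S$ with $\|S-\Sigma^*\|_\infty\le\alpha\lambda$ makes both $\hat K^\lambda$ and $\tilde K^\lambda$ select a false edge.*

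*(b) Let $0<\gamma<2$ and $\eta>0$. There is a $\gamma$-SDD M-matrix $K^*$ such that, for Gaussian samples,*
$$\limsup_{n\to\infty}\ \mathbb P\big(\hat K^\lambda\text{ or }\tilde K^\lambda\text{ has the sign pattern of }K^*\text{ for some }\lambda\in[0,1)\big)\le\eta .$$

Part (a) shows that the deterministic form of Theorem 3.1 is sharp for each $\alpha$. Part (b) shows that below the factor $2$, unlimited data and an oracle choice of $\lambda$ do not help.

### 3.3 Extension to transelliptical distributions

The proof of Theorem 3.1 uses only (3) and the fact that $S$ is symmetric with unit diagonal. For transelliptical data, the sine transform of Kendall's tau satisfies (3) with $\Sigma^*$ the latent correlation matrix [10]. The theorem therefore holds for this input whenever the latent precision matrix is an M-matrix with the stated dominance.

## 4 Robustness guarantees

We now turn to the dependence on the tuning parameter, where the same threshold appears.

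### 4.1 Robustness of $\hat K^\lambda$ with respect to tuning parameter

**Theorem 4.1.** *(robustness guarantee) Suppose that $\hat K^\lambda$ exists and is $2$-SDD for some $\lambda\ge0$. Then for all $\lambda'\in(\lambda,1)$,*
$$0\le R(\hat K^{\lambda'})\le R(\hat K^\lambda).$$
*Hence $\hat K^{\lambda'}$ is $2$-SDD and $\hat E^{\lambda'}\subseteq\hat E^\lambda$. The same holds for $\tilde K$ if $\tilde K^\lambda$ is a $2$-SDD M-matrix. The constant $2$ cannot be lowered.*

This closes the gap between $1$ and $1+\sqrt2$ left by [19, Theorem 4.1 and Remark 4.3]. The hypothesis can be checked from the data, and under Theorem 3.1 it holds for all $\lambda\ge\delta_{n,p}/\alpha$. For the lasso in linear regression, a link between diagonal dominance and monotone paths appears in [4].

### 4.2 Maximum weight spanning forests of inverse M-matrices

**Theorem 4.2.** *Let $K$ be a $2$-SDD M-matrix. Every edge of positive weight in a maximum weight spanning forest of $K^{-1}$ belongs to the graph of $K$. The constant $2$ cannot be lowered.*

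In [19, Theorem 4.4] this was shown for the constant $1+\sqrt2$ and a unique forest.

## 5 Estimation without diagonal dominance

A hub can have a large row sum while $\rho(K^*)$ is small. To handle such models we let the penalty on an edge grow with the centrality of its endpoints. Write $K^\circ$ for $K$ with its diagonal halved. For an M-matrix, $K^\circ\succ0$ if and only if $\rho(K)<1/2$. Define

$$\bar K^\lambda=\underset{K}{\operatorname{argmax}}\ \ \log\det K-\operatorname{tr}(KS)-\lambda\,\mathbf 1^T(K^\circ)^{-1}\mathbf 1\qquad\text{s.t. }K^\circ\succ0,\ \ K_{ij}\le0\ \ \forall i\ne j. \tag{5}$$

This is a convex program, because $X\mapsto\mathbf 1^TX^{-1}\mathbf 1$ is convex on positive definite matrices [1]. The penalty is a walk-sum in the sense of [12], and its walks of length one give a rescaled $\ell_1$ penalty.

**Theorem 5.1.** *Consider a Gaussian MTP₂ distribution with $\rho(K^*)<1/2$ and maximum degree $d$. Let $\omega=\|(K^{*\circ})^{-1}\mathbf 1\|_\infty$. With probability at least $1-p^{-\tau}$, for all $\lambda$ satisfying*
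$$4\omega\,\delta_{n,p}\le\lambda\le\frac1{960(d+1)\omega^4},$$
*the estimator $\bar K^\lambda$ exists, its graph is contained in $E^*$, and $\|\bar K^\lambda-K^*\|_\infty\le15\omega^2\lambda$. On this range the graph decreases as $\lambda$ increases.*

Unlike Theorem 3.1, this result depends on the degree. The range is nonempty when $n\gtrsim(d+1)^2\omega^{10}\log p$, which for bounded $\omega$ is the sample size of [15]. We have not optimized the power of $\omega$.

**Remark 5.2.** Join two nonadjacent hubs to the same $d$ leaves, with all partial correlations equal to $2/d$. As $d\to\infty$ we have $r(K^*)\to2$, $\rho(K^*)\to0$ and $\omega\to10$. Thus Theorem 5.1 applies although $K^*$ is not even $1$-SDD. For large $d$, $\hat E^\lambda\ne E^*$ for every $\lambda>0$, even if $S=\Sigma^*$.

One might hope that another penalty does better. Call $\Omega$ a *smooth penalty* on a set of M-matrices if it is continuously differentiable near that set and $\partial\Omega/\partial K_{ij}<0$ there for $i\neq j$. The last condition says that strengthening an edge has a positive cost. The function $\Omega$ need not be convex or separable. All weighted $\ell_1$ penalties with positive weights, written as linear functions on M-matrices, are examples.

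**Theorem 5.3.** *Let $\rho_0>1/2$. There is a dimension $p$ with the following property. For every smooth penalty $\Omega$ on the M-matrices with $\rho<\rho_0$, there are such a matrix $K^*$ and a neighborhood $\mathcal U$ of $K^*$ for which*
$$\limsup_{n\to\infty}\ \mathbb P\big(\text{for some }\lambda\ge0,\text{ a stationary point in }\mathcal U\text{ has graph }E^*\big)\le\tfrac12 .$$
*Here stationarity refers to maximizing $\log\det K-\operatorname{tr}(KS)-\lambda\Omega(K)$ over M-matrices.*

Penalties whose shape changes with $\lambda$, such as those in [11], fall outside this statement.

## 6 Extension to general distributions

For arbitrary signs, the term $r^2$ in (4) cannot be removed.

**Theorem 6.1.** *(a) Let $0<\alpha<1$, and consider any Gaussian distribution satisfying (4). With probability at least $1-p^{-\tau}$, for all $\lambda\in[\delta_{n,p}/\alpha,1)$ the estimator $\tilde K^\lambda$ exists, its nonzero entries have the same signs as in $K^*$, and its graph decreases as $\lambda$ increases. If also $\lambda\le1/(5M^*)$, then $\|\tilde K^\lambda-K^*\|_\infty\le5M^{*2}\lambda$.*

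*(b) Let $0\le\alpha<1$ and $r_0>0$ satisfy $2r_0+r_0^2>\frac{1-\alpha}{1+\alpha}$. Then the conclusion of Theorem 3.3(a) holds for $\tilde K^\lambda$ and some $4\times4$ matrix $K^*$ with $r(K^*)<r_0$.*

For $\theta=1$, part (a) is [19, Corollaries 6.1 and 6.2] with a smaller constant. The extension to the ordinary graphical lasso and the converse (b) are the additions made here.

## 7 Discussion

For the $\ell_1$-penalized likelihood, the critical dominance factor is $2$ under total positivity and $1+\sqrt2$ in general. Over all smooth penalties, the critical spectral radius under total positivity is $1/2$. These are worst-case thresholds, and particular graphs may tolerate stronger dependence. We do not know the exact threshold for a given maximum degree, or whether a nonsmooth convex penalty can pass spectral radius $1/2$.

## A Theoretical analysis in Section 3

### A.1 Proof of Theorem 3.1

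By (3), it suffices to prove a deterministic statement.

**Theorem A.1.** *Let $K^*$ be as in Theorem 3.1 and let $0<\lambda<1$. If $S$ is symmetric with unit diagonal and $\|S-\Sigma^*\|_\infty\le\alpha\lambda$, then conclusions (a)–(c) hold.*

#### A.1.1 Notations

Call a symmetric matrix $A$ *admissible* if $A_{ii}>0$ and $A_{ij}<\sqrt{A_{ii}A_{jj}}$ for $i\neq j$. Let $\Pi(A)$ maximize $\log\det K-\operatorname{tr}(KA)$ over M-matrices.

Existence of $\Pi(A)$ is shown in [16, 9] for admissible sample covariance matrices. We need it also for indefinite $A$, so we give the argument. Put $v_i=\sqrt{A_{ii}}$ and choose $c\in[0,1)$ with $A_{ij}\le cv_iv_j$ for $i\ne j$. Every M-matrix $K$ satisfies
$$\operatorname{tr}(KA)\ge c\,v^TKv+(1-c)\sum_iA_{ii}K_{ii}\ge(1-c)\sum_iA_{ii}K_{ii}.$$
So the superlevel sets of the objective are compact, locally uniformly in $A$. With strict concavity, this shows that $\Pi$ is well defined and continuous on admissible matrices.

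By the optimality conditions, an M-matrix $Q$ equals $\Pi(A)$ if and only if

$$Q^{-1}\ge A,\quad\text{with equality on the support of }Q\text{, including the diagonal.} \tag{6}$$

Let $W^\theta$ have diagonal entries $\theta$ and off-diagonal entries $1$. Then $\hat K^\lambda=\Pi(S-\lambda W^\theta)$. A matrix $Q\succ0$ equals $\tilde K^\lambda$ if and only if

$$(Q^{-1})_{ii}=S_{ii}-\theta\lambda,\qquad(Q^{-1})_{ij}=S_{ij}+\lambda z_{ij}\quad(i\ne j), \tag{7}$$

where $|z_{ij}|\le1$, and $z_{ij}=\operatorname{sign}Q_{ij}$ whenever $Q_{ij}\neq0$.

#### A.1.2 Preliminary lemmas for the proof of Theorem A.1

The first lemma is the standard discrete minimum principle. It implies in particular that inverses of M-matrices are nonnegative.

**Lemma A.2.** *Let $P$ be an M-matrix. If for each $i$ either $y_i\ge0$ or $(Py)_i\ge0$, then $y\ge0$.*

*Proof.* Write $y=y^+-y^-$. The hypothesis gives $(y^-)^TPy\ge0$. Also $(y^-)^TPy^+\le0$, since $y^+$ and $y^-$ have disjoint supports. Hence $(y^-)^TPy^-\le0$, and $y^-=0$. □

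**Lemma A.3.** *Let $P,Q\succ0$, and put $U=P^{-1}-Q^{-1}$, $R=R(P)$ and $\hat R=R(Q)$. Then*

$$(Q-P)_{ij}=P_{ii}Q_{jj}\big[(I-R)U(I-\hat R)^T\big]_{ij}. \tag{8}$$

*For fixed $i\ne j$, put $y_k=U_{kj}-\sum_l\hat R_{jl}U_{kl}$ and $c_k=R_{ik}+R_{ij}R_{jk}$. Then*

$$R_{ji}-\hat R_{ji}=P_{ii}\Big(y_i-\sum_{k\ne j}c_ky_k\Big). \tag{9}$$

*If $r(P)\le1$, then $\sum_{k\ne j}|c_k|\le r(P)$.*

*Proof.* Equation (8) restates $Q-P=PUQ$. Since $y=UQe_j/Q_{jj}$, we have $Py=(Q-P)e_j/Q_{jj}$. Therefore
$$(Py)_i-\frac{P_{ij}}{P_{jj}}(Py)_j=\frac{Q_{ij}}{Q_{jj}}-\frac{P_{ij}}{P_{jj}}=R_{ji}-\hat R_{ji}.$$
The left side equals $P_{ii}\big[y_i-\sum_kR_{ik}y_k+R_{ij}(y_j-\sum_kR_{jk}y_k)\big]$. The terms in $y_j$ cancel, which gives (9). Finally, $\sum_{k\ne j}|c_k|\le\sum_{k\ne j}|R_{ik}|+|R_{ij}|\,r(P)\le r(P)$. □

The next lemma is the key step.

**Lemma A.4.** *Let $P$ be an M-matrix, $G=P^{-1}$ and $r=r(P)$. Let $0<a\le b$ with $2rb<a$. Suppose that $Z$ is symmetric and*
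$$a\le Z_{ij}\le b\ \ (i\ne j),\qquad0\le Z_{ii}\le b,\qquad Z_{ii}<G_{ii}.$$
*Then $G-Z$ is admissible, and $Q=\Pi(G-Z)$ satisfies:*

*(i) $Q^{-1}\le G$;*

*(ii) $0\le R(Q)\le R(P)$;*

*(iii) if $b\max_jP_{jj}\le2/5$, then $|Q_{ij}-P_{ij}|\le\frac52P_{ii}P_{jj}\,b$ for all $i,j$.*

*Proof.* Note that $r<1/2$, and write $R=R(P)$. For $i\ne j$ we have $G_{ij}=\sum_lR_{il}G_{lj}\le r\max_lG_{lj}$. The maximum must therefore be $G_{jj}$, and
$$(G-Z)_{ij}\le rG_{jj}-a\le r(G_{jj}-b)\le r(G-Z)_{jj}.$$
The same holds with $i$ and $j$ exchanged, so $G-Z$ is admissible.

Use the notation of Lemma A.3. By (6), $U\le b$ everywhere, $U_{ii}\ge0$, and $U_{ij}\ge a$ on the graph of $Q$.

*Step 1: proof of (i).* Let $Y=UP$, so that $QY=Q-P$. Fix $j$ and let $i\ne j$. If $Q_{ij}\ne0$, then
$$Y_{ij}=P_{jj}\Big(U_{ij}-\sum_lR_{jl}U_{il}\Big)\ge P_{jj}(a-rb)\ge0.$$
If $Q_{ij}=0$, then
$$\sum_{k\ne j}Q_{ik}Y_{kj}=(QY)_{ij}=-P_{ij}\ge0.$$
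Apply Lemma A.2 to $Q$ with row and column $j$ deleted. It gives $Y_{ij}\ge0$ for all $i\neq j$.

Now fix $i$, and let $u$ be column $i$ of $U$. We have $u_i\ge0$, and $(Pu)_j=Y_{ij}\ge0$ for $j\ne i$. Lemma A.2 applied to $P$ gives $u\ge0$. Thus $U\ge0$.

*Step 2: (ii) holds if $(r+r(Q))b\le a$.* Only pairs $i\ne j$ with $Q_{ij}\ne0$ need to be checked. For such a pair, $y_i\ge a-r(Q)b$. Since $U\ge0$, we also have $y_k\le b$ for every $k$. The coefficients $c_k$ are nonnegative, so (9) yields
$$R_{ji}-\hat R_{ji}\ge P_{ii}\big(a-r(Q)b-rb\big)\ge0.$$

*Step 3: proof of (ii).* For $0<\nu\le1$, the hypotheses hold for $(\nu Z,\nu a,\nu b)$. So $Q_\nu=\Pi(G-\nu Z)$ is continuous on $[0,1]$, and $Q_0=P$. The set of $\nu$ with $R(Q_\nu)\le R$ is closed and contains $0$. At any of its points, $(r+r(Q_\nu))b\le2rb<a$. This strict inequality persists nearby, so Step 2 shows that the set is also open in $[0,1]$. Hence it contains $1$.

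*Step 4: proof of (iii).* We have $0\le U\le b$, and $R,\hat R$ are nonnegative with row sums at most $1/2$. So the bracket in (8) lies in $[-b,\frac54b]$. Taking $i=j$ gives $Q_{jj}-P_{jj}\le Q_{jj}/2$, that is, $Q_{jj}\le2P_{jj}$. Substituting this into (8) proves (iii). □

#### A.1.3 Main proof

*Proof of Theorem A.1.* Apply Lemma A.4 with
$$P=K^*,\qquad Z=\Sigma^*-S+\lambda W^\theta,\qquad a=(1-\alpha)\lambda,\qquad b=(1+\alpha)\lambda.$$
Then $Q=\hat K^\lambda$. Part (b) follows from (ii), and part (c) follows from (iii) because $b\le2\lambda$. By (6) and (i), for $i\ne j$,
$$S_{ij}-\lambda\le(Q^{-1})_{ij}\le\Sigma^*_{ij}\le S_{ij}+\lambda,$$
with equality on the left when $Q_{ij}<0$. So $Q$ satisfies (7), which proves (a). □

### A.2 Proof of Theorem 3.3 and Remark 3.2

#### A.2.1 Two weakly coupled blocks

Let $G$ be a nonsingular $m\times m$ correlation matrix. Let $C\in\{-1,0,1\}^{m\times m}$ vanish at a position $e$. Define $K_\epsilon$ by rescaling
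$$\begin{pmatrix}G^{-1}&-\epsilon C\\-\epsilon C^T&G^{-1}\end{pmatrix}$$
so that $\Sigma_\epsilon=K_\epsilon^{-1}$ has unit diagonal. We identify positions of $C$ with pairs that join the two blocks. Let $T$ be the support of $K_\epsilon$ for small $\epsilon>0$. As $\epsilon\to0$, $r(K_\epsilon)\to r(G^{-1})$.

On positive definite matrices supported in $T$, the map $K\mapsto(K^{-1})_T$ is the gradient of $\log\det$, whose Hessian is negative definite. It is therefore injective, with a smooth inverse near $(\Sigma_0)_T$. Thus there is a smooth function $\Phi$ such that
$$(K^{-1})_e=\Phi\big((K^{-1})_T\big)$$
whenever $K$ is supported in $T$ and $(K^{-1})_T$ is near $(\Sigma_0)_T$.

Let $\ell$ be the derivative of $\Phi$ at $(\Sigma_0)_T$. The derivative of inversion at $K_0$ is $D\mapsto-\Sigma_0D\Sigma_0$, which acts on each block separately. So $\ell(X)$ depends only on the entries of $X$ on the support of $C$. Explicitly, $\ell(X)=(GFG)_e$, where $F$ is supported on the support of $C$ and $GFG=X$ there.

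We use two examples. In both, $G^{-1}$ is an M-matrix and $r(G^{-1})$ is a prescribed number $r\in(0,1)$.

*The cross.* Let $J=\mathbf 1\mathbf 1^T$ and $G=(I+hJ)/(1+h)$, where $(m-1)h=r/(1-r)$. Let $C$ equal $1$ on the row and column of $e$, except at $e$, and $0$ elsewhere. The matrix $(I+hJ)C(I+hJ)$ equals $2(m-1)h(1+h)$ at $e$. On the support of $C$ it equals $1+mh+2(m-1)h^2$. Hence
$$\ell(C)=\kappa:=\frac{2(m-1)h(1+h)}{1+mh+2(m-1)h^2}\ \longrightarrow\ 2r\qquad(m\to\infty). \tag{10}$$
The symmetries of the model act transitively on the support of $C$. So $\ell(X)$ is $\kappa$ times the mean of $X$ over that support.

*The diamond.* Take $m=2$, $G_{12}=r$, $e=(1,1)$, and let the other three entries of $C$ be nonzero. This is the graph used in [13], with different weights. The equation $F_{11}=0$ gives
$$\ell(X)=rX_{12}+rX_{21}-r^2X_{22}. \tag{11}$$

#### A.2.2 Two obstructions

**Lemma A.5.** *Suppose that $(1+\alpha)\ell(C)>1-\alpha$, and let $K^*=K_\epsilon$ with $\epsilon>0$ sufficiently small. Form $S$ symmetrically from $\Sigma^*$ by subtracting $\alpha\lambda C$ from the off-diagonal block and adding $\alpha\lambda$ at $e$. Then $\tilde K^\lambda$ has a false edge for all sufficiently small $\lambda>0$. So does $\hat K^\lambda$ if $K^*$ is an M-matrix.*

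*Proof.* As $\lambda\to0$, the estimate $Q$ tends to $K^*$. If $\lambda$ is small and $Q$ has no false edge, it therefore has the sign pattern of $K^*$. Then (6) or (7) gives $(Q^{-1})_T=\Sigma^*_T-\lambda X$. Here $X$ does not depend on $\lambda$ or $\epsilon$, and it equals $(1+\alpha)C$ on the support of $C$. Consequently
$$(Q^{-1})_e=\Sigma^*_e-\lambda\,d\Phi_{\Sigma^*_T}(X)+O(\lambda^2).$$
For small $\epsilon$ we have $d\Phi_{\Sigma^*_T}(X)>1-\alpha$. This contradicts the optimality condition $(Q^{-1})_e\ge S_e-\lambda=\Sigma^*_e-(1-\alpha)\lambda$. □

**Lemma A.6.** *Consider the cross with $\kappa>1$. Let $W$ be a continuous map from a neighborhood of $K_0$ to symmetric matrices with positive off-diagonal entries. There are a choice of $e$ and an open ball $\mathcal V$ around $(\Sigma_0)_T$ with the following property. For $K^*=K_\epsilon$ with $\epsilon>0$ small, the probability that there exist $\lambda\ge0$ and $Q\succ0$ supported in $T$ with*
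$$(Q^{-1})_T=\big(S-\lambda W(Q)\big)_T\in\mathcal V,\qquad(Q^{-1})_e\ge S_e-\lambda W(Q)_e \tag{12}$$
*has limit superior at most $1/2$ as $n\to\infty$.*

*Proof.* The matrix $K_0$ does not depend on $e$. Choose $e$ to minimize $W(K_0)$ over the off-diagonal block. Then $\ell(W(K_0)_T)\ge\kappa W(K_0)_e>W(K_0)_e$. By continuity, there is a ball $\mathcal V$ such that
$$d\Phi_x\big(W(Q)_T\big)\ge W(Q)_e$$
whenever $x\in\mathcal V$, $Q$ is supported in $T$, and $(Q^{-1})_T\in\mathcal V$.

Take $\epsilon$ so small that $\Sigma^*_T\in\mathcal V$. Then $S_T\in\mathcal V$ with probability tending to one. In that case (12) and the mean value theorem give
$$\Phi(S_T)\ge(Q^{-1})_e+\lambda W(Q)_e\ge S_e .$$
The event $\Phi(S_T)\ge S_e$ involves neither $\lambda$ nor $Q$. The function $\Phi(S_T)-S_e$ vanishes at $S=\Sigma^*$, and its derivative in $S_e$ is $-1$. The off-diagonal sample correlations are asymptotically normal with nonsingular covariance. By the delta method, the probability of this event tends to $1/2$. □

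#### A.2.3 Main proofs

*Proof of Theorem 3.3.* (a) Choose $r$ with $\frac{1-\alpha}{2(1+\alpha)}<r<\min(1,1/\gamma)$. By (10), the cross satisfies $(1+\alpha)\kappa>1-\alpha$ for large $m$. Apply Lemma A.5.

(b) Take the cross with $1/2<r<\min(1,1/\gamma)$ and $\kappa>1$, and use Lemma A.6 with $W\equiv W^\theta$. If either estimator $Q$ has the sign pattern of $K^*$, then it satisfies (6) with $A=S-\lambda W^\theta$. For an edge $f$ between the blocks, $0\le(Q^{-1})_f=S_f-\lambda$. Hence $\lambda\le S_f=O(\epsilon)+o_{\mathbb P}(1)$. For small $\epsilon$ this places $(Q^{-1})_T$ in $\mathcal V$, outside an event of vanishing probability. So (12) holds, and the limit superior is at most $1/2$.

Now take the direct sum of $k$ copies of this model. A correct sign pattern forces (12) in every copy. These events are independent, so the bound becomes $2^{-k}$. □

*Proof of Remark 3.2.* For a vector $v$ indexed by $T$, view $H_{\cdot T}H_{TT}^{-1}v$ as a matrix $X$. Then $X_T=v$, and $K^*XK^*$ vanishes off $T$. Hence $|X_e|\le(2r+r^2)\|X\|_\infty$ for $e\notin T$. If $2r+r^2<1$, this forces $\|X\|_\infty=\|v\|_\infty$, and incoherence follows.

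For the diamond with $C\ge0$, the computation leading to (11) shows that $\|H_{eT}H_{TT}^{-1}\|_1\to2r+r^2$ as $\epsilon\to0$. This exceeds $1$ when $r>\sqrt2-1$. □

## B Theoretical analysis in Section 4

### B.1 Proof of Theorem 4.1

Apply Lemma A.4 with $P=\hat K^\lambda$, $Z=(\lambda'-\lambda)W^\theta$ and $a=b=\lambda'-\lambda$. The diagonal condition holds because $\theta\lambda'<1$. The resulting matrix $Q$ has support inside that of $P$, and
$$Q^{-1}\ge P^{-1}-Z\ge S-\lambda'W^\theta.$$
Both inequalities are equalities on the support of $Q$. Thus $Q=\hat K^{\lambda'}$ by (6), and (ii) is the claim.

If $P=\tilde K^\lambda$ is an M-matrix, then $P=\hat K^\lambda$. Moreover, (i) gives $(Q^{-1})_{ij}\le(P^{-1})_{ij}\le S_{ij}+\lambda'$. So $Q=\tilde K^{\lambda'}$ by (7).

For sharpness, use Theorem 3.3(a) with $\alpha=0$. There $S=\Sigma^*$, the estimate at $\lambda=0$ is the $\gamma$-SDD matrix $K^*$, and a new edge is present for all small $\lambda>0$. □

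### B.2 Proof of Theorem 4.2

Let $G=K^{-1}$, $r=r(K)$, and let $(i,j)$ be an edge of the forest with $G_{ij}>0$. Delete this edge. Let $I$ be the component of $i$, and let $I'$ be its complement. By maximality of the forest, $G_{ij}$ is the largest entry of $X=G_{II'}\ge0$.

Put $P=(G_{I'I'})^{-1}$, a Schur complement of $K$. It is an M-matrix with $r(P)\le r$; compare [19, Lemma 3.3]. Indeed, eliminating one variable turns each remaining row $l$ into a positive multiple of $e_l-c$, where $c\ge0$ has sum at most $r$ as in Lemma A.3. The new ratio is at most $(r-c_l)/(1-c_l)\le r$.

Since $K$ and $G$ are inverses, $-K_{II'}=K_{II}XP$. Expanding the $(i,j)$ entry gives
$$-K_{ij}\ge K_{ii}P_{jj}(1-2r)G_{ij}>0.$$

For sharpness, take the cross with $r$ slightly above $1/2$ and $\kappa>1$. The off-diagonal block of $\Sigma_\epsilon$ is $\epsilon\,GCG+O(\epsilon^2)$, with $G$ and $C$ as in Section A.2.1. For small $\epsilon$, the nonedge $e$ is thus heavier than every true edge between the blocks. Every maximum weight spanning forest contains a heaviest pair between the blocks, and hence a nonedge. □

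## C Theoretical analysis in Section 5

### C.1 Proof of Theorem 5.1

We work on the event (3). Put $s=d+1$ and $\lambda_{\max}=1/(960s\omega^4)$. Define
$$w(K)=(K^\circ)^{-1}\mathbf 1,\qquad V(K)=\big(w(K)w(K)^T\big)^\circ,$$
and write $w^*=w(K^*)$ and $V^*=V(K^*)$. The gradient of the penalty in (5) is $-V(K)$. By strict concavity, a feasible $Q$ is the unique solution of (5) if

$$Q^{-1}\ge S-\lambda V(Q),\quad\text{with equality on the support of }Q. \tag{13}$$

We construct such a matrix as a fixed point.

*Step 1: a weighted form of Lemma A.4.* Let $\Gamma$ be the partial correlation matrix with zero diagonal. Then $K^*_{ii}=[(I-\Gamma)^{-1}]_{ii}$. Since $(1-x)^{-1}\le\frac43(1+x)$ for $|x|\le1/2$, we get $K^*_{ii}\le4/3$. The equation $K^{*\circ}w^*=\mathbf 1$ now gives $w^*_i\ge2/K^*_{ii}\ge1$ and

$$\sum_jR(K^*)_{ij}\frac{w^*_j}{w^*_i}=\frac12-\frac1{K^*_{ii}w^*_i}\le\frac12-\frac1{2\omega}. \tag{14}$$

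Let $P$ be an M-matrix with $R(P)\le R(K^*)$ and $\max_iP_{ii}\le2$. Let $0<t\le\lambda_{\max}$, and let $Z$ be symmetric with

$$|Z-tV^*|\le\frac t{2\omega}V^*. \tag{15}$$

With $D=\operatorname{diag}(w^*)$, apply Lemma A.4 to $DPD$ and $D^{-1}ZD^{-1}$, taking $a=t(1-\frac1{2\omega})$ and $b=t(1+\frac1{2\omega})$. By (14), $2r(DPD)\,b\le(1-\frac1\omega)b<a$. Also $b\,(DPD)_{jj}\le3\omega^2t\le2/5$. This gives the hypothesis of (iii), and it gives the diagonal condition because $(A^{-1})_{jj}\ge1/A_{jj}$ for $A\succ0$. Undoing the scaling, $P^{-1}-Z$ is admissible, and $Q=\Pi(P^{-1}-Z)$ satisfies

$$0\le R(Q)\le R(P),\qquad\|Q-P\|_\infty\le15\omega^2t. \tag{16}$$

*Step 2: stability of the weights.* Let $\mathcal K$ be the set of symmetric matrices $Q$ with graph in $E^*$ and $\|Q-K^*\|_\infty\le15\omega^2\lambda_{\max}$. Put $\|x\|_*=\max_i|x_i|/w^*_i$. Since $(K^{*\circ})^{-1}\ge0$, we have $\|(K^{*\circ})^{-1}v\|_*\le\|v\|_\infty$. For $Q\in\mathcal K$ it follows that
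$$\|(K^{*\circ})^{-1}(Q-K^*)^\circ x\|_*\le s\omega\|Q-K^*\|_\infty\|x\|_*\le\tfrac12\|x\|_*.$$
So $Q^\circ$ is invertible, with $\|(Q^\circ)^{-1}v\|_*\le2\|v\|_\infty$. In particular $\|w(Q)\|_*\le2$. As $\mathcal K$ is convex and contains $K^*$, invertibility throughout $\mathcal K$ implies $Q^\circ\succ0$.

For $P,Q\in\mathcal K$, the identity $w(Q)-w(P)=(Q^\circ)^{-1}(P-Q)^\circ w(P)$ gives $\|w(Q)-w(P)\|_*\le4s\omega\|Q-P\|_\infty$. Hence

$$|V(Q)-V(P)|\le16s\omega\,\|Q-P\|_\infty\,V^*. \tag{17}$$

*Step 3: consistency.* For $Q\in\mathcal K$ with $\|Q-K^*\|_\infty\le15\omega^2\lambda$, put $Z(Q)=\Sigma^*-S+\lambda V(Q)$. The matrix $\Sigma^*-S$ has zero diagonal, and $V^*_{ij}\ge1$ for $i\ne j$. So (17) gives
$$|Z(Q)-\lambda V^*|\le\big(\delta_{n,p}+240s\omega^3\lambda^2\big)V^*\le\frac\lambda{2\omega}V^*.$$
This is (15) with $t=\lambda$. By (16) with $P=K^*$, the continuous map $Q\mapsto\Pi(\Sigma^*-Z(Q))$ sends this compact convex set into itself. Brouwer's theorem provides a fixed point. It is feasible by Step 2 and satisfies (13) by (6), so it equals $\bar K^\lambda$. The support inclusion and the error bound follow from (16).

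*Step 4: nestedness.* Let $\lambda<\lambda'$ lie in the stated range, and put $t=\lambda'-\lambda$ and $P=\bar K^\lambda$. By Step 3, $R(P)\le R(K^*)$ and $P_{ii}\le2$. Consider symmetric $Q$ with graph in $E^*$ and $\|Q-P\|_\infty\le15\omega^2t$. Then $\|Q-K^*\|_\infty\le15\omega^2\lambda'$, so $Q\in\mathcal K$. Put $Z(Q)=\lambda'V(Q)-\lambda V(P)$. By (17),
$$|Z(Q)-tV^*|\le t\,|V(Q)-V^*|+\lambda\,|V(Q)-V(P)|\le480s\omega^3\lambda't\,V^*\le\frac t{2\omega}V^*.$$
As before, $Q\mapsto\Pi(P^{-1}-Z(Q))$ has a fixed point $Q$, and its support lies in that of $P$. It satisfies
$$Q^{-1}\ge P^{-1}-Z(Q)\ge S-\lambda'V(Q),$$
with equalities on its support. By (13), $Q=\bar K^{\lambda'}$. □

### C.2 Proof of Remark 5.2

Suppose that all partial correlations equal $c$, so that $\rho=c\sqrt{2d}$. Let $u$ be the correlation between the hubs, and let $t$ be the correlation between a hub and a leaf. Direct inversion gives
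$$u=\frac{dc^2}{1-dc^2},\qquad t^2=\frac{u(1+u)}{d-(d-2)u}.$$
Thus $t$ increases with $u$, and $u/t$ increases with $u$ on $(0,1/3]$.

For $c=2/d$ and $d\to\infty$, we have $u\to0$, $u/t\to2$ and $K^*_{ii}\to1$. The row sum at a hub tends to $2$. Solving $K^{*\circ}w=\mathbf 1$ shows that $w$ tends to $2$ at the leaves and to $10$ at the hubs.

Let $d$ be large, $S=\Sigma^*$ and $\lambda>0$, and suppose that $\hat E^\lambda=E^*$. By uniqueness, $\hat K^\lambda$ has the symmetries of the model, so its correlations $\hat u,\hat t$ obey the same relation. By (6),
$$0<\hat t=\frac{t-\lambda}{1-\theta\lambda}<t,\qquad\hat u\ge\frac{u-\lambda}{1-\theta\lambda}.$$
The first relation implies $\hat u<u$, and hence $\hat u/\hat t<u/t$. Together the two relations give $\hat u/\hat t\ge(u-\lambda)/(t-\lambda)>u/t$, a contradiction. □

### C.3 Proof of Theorem 5.3

Take the cross with $1/2<r<\min(1,\rho_0)$ and with $m$ so large that $\kappa>1$. Set $p=2m$. For small $\epsilon\ge0$, $\rho(K_\epsilon)\le r(K_\epsilon)<\rho_0$. Apply Lemma A.6 with $W=-\nabla\Omega$, and let $\mathcal U=\{K\succ0:(K^{-1})_T\in\mathcal V\}$. Every stationary point in $\mathcal U$ with graph $E^*$ satisfies (12), which proves the theorem. □

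## D Theoretical analysis in Section 6

We first prove a signed counterpart of Lemma A.4.

**Lemma D.1.** *Let $P\succ0$, and suppose that $G=P^{-1}$ has constant diagonal $g$ and that $r=r(P)$ satisfies (4). Let $t>0$ with $\theta t<g$. Let $\Delta$ be symmetric with zero diagonal and $\|\Delta\|_\infty\le\alpha t$. Then (2), with input $G+\Delta$ and tuning parameter $t$, has a unique solution $Q$. Its nonzero entries have the same signs as in $P$, and*
$$|R(Q)|\le|R(P)|,\qquad|Q_{ij}-P_{ij}|\le2tP_{ii}Q_{jj}.$$

*Proof.* For $\nu\in[0,1]$, consider the input $G+\nu\Delta$ and the parameter $\nu t$. For $i\ne j$ we have $|G_{ij}|=|\sum_lR(P)_{il}G_{lj}|\le rg$. Also $r+\alpha\le1$ by (4). The objective is therefore at most $\log\det K-(1-\nu\theta t/g)\operatorname{tr}(KG)$. So a unique solution $Q_\nu$ exists and is continuous in $\nu$, with $Q_0=P$.

Use Lemma A.3 for $P$ and $Q_\nu$, and put $\hat r=r(Q_\nu)$, $a=(1-\alpha)\nu t$ and $b=(1+\alpha)\nu t$. By (7), $|U|\le b$. For an edge $(i,j)$ of $Q_\nu$ and $\sigma=\operatorname{sign}\hat R_{ji}$, (7) also gives $\sigma U_{ij}\ge a$. Thus $\sigma y_i\ge a-\hat rb$ and $|y_k|\le(1+\hat r)b$. By (9),
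$$\sigma R_{ji}-|\hat R_{ji}|\ge P_{ii}\big(a-(r+\hat r+r\hat r)b\big).$$
By (4), the right side is nonnegative whenever $\hat r\le r+\eta$, for some $\eta>0$ that does not depend on $\nu$. In that case the signs agree and $|\hat R|\le|R|$. As in Step 3 of Lemma A.4, the set of $\nu$ with $|R(Q_\nu)|\le|R|$ is open and closed, so both conclusions hold at $\nu=1$. Finally, (4) gives $(1+r)^2(1+\alpha)<2$, and the error bound follows from (8). □

*Proof of Theorem 6.1.* (a) On the event (3), apply Lemma D.1 with $P=K^*$, $\Delta=S-\Sigma^*$ and $t=\lambda$. This gives existence and the signs. If $\lambda\le1/(5M^*)$, the diagonal bound gives $Q_{jj}\le\frac53K^*_{jj}$, and the error bound follows.

For $\lambda<\lambda'<1$, apply the lemma again with $P=\tilde K^\lambda$, $\Delta=0$ and $t=\lambda'-\lambda$. The nonzero entries of the resulting matrix $Q$ have the same signs as in $P$. Adding the conditions (7) for $P$ and for $Q$ therefore shows that $Q=\tilde K^{\lambda'}$. This proves nestedness.

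(b) Choose $r<\min(1,r_0)$ with $2r+r^2>\frac{1-\alpha}{1+\alpha}$. Take the diamond with $C_{12}=C_{21}=1$ and $C_{22}=-1$. By (11), $\ell(C)=2r+r^2$, and Lemma A.5 applies. □
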